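# How Much Must a Planner Know to Make a Serial Dictatorship Fair?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The serial order that minimizes expected justified envy is a weighted Kemeny ranking of priorities, with weights that depend on the distribution of preferences (Hamdan, 2026). This paper asks whether one order can be nearly optimal however correlated preferences are. There are $n$ agents and $n$ unit-capacity objects. Utility is a common quality plus i.i.d. log-concave noise, and qualities are assigned to objects uniformly at random. I show that some ordering rule stays within a constant factor of the optimal order, for all $n$, priorities and qualities, if and only if the noise is bounded above and its upper tail satisfies a doubling condition. Whenever such a rule exists, Borda's rule is one. For infinitely many $n$, Kemeny's rule loses a worst-case factor of order $n$ under every such noise distribution, and every rule loses a factor of order at least $\sqrt n$ under logit noise.

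**Keywords:** Serial dictatorship, justified envy, rank aggregation, Borda's rule, random utility, prior-independent design.

**JEL Codes:** C78, D47, D71.

## 1 Introduction

Serial dictatorship (SD) lets agents pick objects one at a time. It is efficient and strategyproof, but an agent may envy an earlier pick for which he holds higher priority (Abdulkadiroğlu and Sönmez, 2003). Hamdan (2026) proposes to limit this justified envy by building the picking order from the priorities. When all agents share one uniformly drawn preference ranking, the best order is the Kemeny ranking of the priorities. When preferences are independent, it is a weighted Kemeny ranking.

This prescription requires the planner to know how strongly agents agree, which she must judge before anyone reports. What does she lose if she does not know? Is there one way of ordering agents that is nearly optimal in all cases?

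I study this question in the standard model that joins Hamdan's two cases. An agent's utility for an object is its quality plus idiosyncratic noise with a log-concave density. There are equally many agents and objects, capacities are one, and objects are symmetric ex ante. The planner does not know the list of quality levels, which governs how correlated preferences are. The *loss* of an ordering rule is the worst-case ratio between its expected justified envy and that of the best order for a planner who knows this list.

The main result says exactly when the loss can be kept bounded as the market grows (Theorem 1). The noise must be bounded above, and the probability of landing within $2z$ of the upper bound must be at most a fixed multiple of the probability of landing within $z$. Uniform and truncated normal noise qualify, while logit and probit noise do not. If the condition holds, sorting agents by Borda score has bounded loss. If it fails, no rule does, even one that randomizes and knows the noise distribution.

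The reason is as follows. Under the condition, if late dictators often envy early ones, then any dictator in between either envies or is envied comparably often. No position then shelters an agent on whom the priorities disagree, and placing him near his average rank is good enough. Without the condition, sheltered positions exist, and their location depends on information the planner lacks.

Three further results quantify the failures, each for infinitely many $n$. First, Kemeny's rule has loss of order $n$ for every noise distribution in the model (Proposition 1). Borda's rule is the only one of the six rules in Hamdan's examples that can have sublinear loss. Second, every rule has loss $\Omega(\sqrt n)$ under logit noise and at least $n^{1/3-o(1)}$ under probit noise, while Borda's loss under logit noise is $O(n^{6/7})$ (Proposition 2). Finally, if the random utility structure is dropped, the best possible loss is of order $n$ (Proposition 3).

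**Related Literature.** The objective and its weighted Kemeny form are due to Hamdan (2026). He suggests studying worst-case counts of justified envy. I instead compare with the informed optimum, as in prior-independent auction design (Dhangwatnotai et al., 2015). Preferences with common and idiosyncratic components are used by Lee (2017) and Che and Tercieux (2019). Che and Tercieux (2026) compare justified envy under top trading cycles and random SD when priorities are random. Here priorities are arbitrary.

The closest guarantee is that Borda's rule approximates the unweighted Kemeny objective within a factor of five (Coppersmith et al., 2010; see also Fagin et al., 2016). Hamdan applies it to identical preferences. Mathieu and Mauras (2020) treat truncated input rankings. Kumar and Vassilvitskii (2010), Farnoud et al. (2012) and Aveni et al. (2024) study weighted distances between rankings, with the weights given. The bucket-order objective of Achab et al. (2019) is a case of objective (1) below with zero–one weights. In the present problem the weights are generated by a market, and the order must be chosen without knowing them.

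Lemma 2 borrows from Coppersmith et al. the idea of passing between inversions and rank displacements (Diaconis and Graham, 1977) and then sorting scores. Its zero-cost case resembles bandwidth approximation by linear extensions (Kloks et al., 1999). The added ingredient is to clip ranks to windows that vary with the position, which handles all monotone weights.

**Outline.** Section 2 sets up the model and Section 3 gives two examples. Section 4 contains the results. Section 5 discusses their scope.

## 2 Model

There are $n$ agents and $n$ acceptable objects, each with one copy. Object $s$ has a strict priority order $\succ_s$, in which agent $i$ has rank $r_s(i)$, with rank 1 the highest. Given a serial order $\rho$, the $t$-th dictator $\rho(t)$ takes his favorite object $s(t)$ from the set $S_t$ of remaining objects. A *case of justified envy* is a pair $t<t'$ such that $\rho(t')$ prefers $s(t)$ to $s(t')$ and $\rho(t')\succ_{s(t)}\rho(t)$.

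The entries of a quality vector $\theta\in\mathbb R^n$ are assigned to the objects by a uniformly random permutation. Writing $\theta_s$ for the quality of $s$, agent $i$ has utility
$$u_{is}=\theta_s+\xi_{is},$$
where the $\xi_{is}$ are i.i.d. with log-concave density $f$ and distribution function $F$. The survival function $\bar F=1-F$ is then log-concave too (Bagnoli and Bergstrom, 2005). Equal qualities give independent uniform preferences. Widely spaced qualities give, in the limit, identical uniform preferences.

For $t<t'$, let $w(t,t')$ be the probability that the $t'$-th dictator envies the $t$-th, and put $w(t,t)=0$. Agents are exchangeable, so $w$ does not depend on $\rho$. Objects are symmetric, so $s(t)$ is uniform conditional on envy. As in Hamdan (2026), the expected number of cases of justified envy is therefore
$$J(\rho)=\sum_{t<t'}w(t,t')\cdot\frac1n\sum_s \mathbf 1[\rho(t')\succ_s\rho(t)].\tag{1}$$

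Given the assignment of qualities and the first $t-1$ picks, dictators $t$ and $t'$ have i.i.d. favorites in $S_t$. These coincide with probability at least $1/n$, and then $t'$ envies $t$. Hence
$$1/n\le w(t,t')\le 1\qquad(t<t').\tag{2}$$

A *rule* maps each priority profile to a serial order or a lottery over orders. It may depend on $n$ and $f$, but not on $\theta$. Its *loss* $L_n$ is the least $L$ such that its expected value of $J$ is at most $L\min_\rho J(\rho)$ for all priority profiles and all $\theta$. Kemeny's rule minimizes (1) with all weights set to one. Borda's rule returns an order $\beta$ that sorts agents by increasing average rank $b_i=\frac1n\sum_s r_s(i)$, with ties broken arbitrarily.

If the support of the noise has a finite upper endpoint $\bar\xi$, define
$$T(z)=\bar F(\bar\xi-z),\qquad D=\sup_{z>0}\frac{T(2z)}{T(z)}.$$
Otherwise put $D=\infty$. I call $D$ the *doubling constant*. It equals 2 for uniform noise, and it is finite whenever the density behaves like a power of $\bar\xi-\xi$ near $\bar\xi$.

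## 3 Examples

A single agent on whom the priorities disagree is enough to show both what can go wrong and why.

**Example 1 (One Star Object).** Let $n=2k+1\ge5$, with agents $a,1,\dots,2k$ and the following priorities.

| Number of objects | Priority order |
|---|---|
| $k+1$ | $a,\,1,\,2,\dots,2k$ |
| $k$ | $1,\dots,k,\,a,\,k+1,\dots,2k$ |

Let $\theta=(M,0,\dots,0)$ and $M\to\infty$. In the limit everyone envies the first dictator, so $w(1,t')=1$. For $1<t<t'$, envy requires $s(t)$ to beat $n-t'+1$ objects of the same quality, so $w(t,t')=1/(n-t'+2)$.

If $a$ picks first, each of agents $1,\dots,k$ has justified envy with probability $k/n$, so $J\ge k^2/n\ge(n-2)/4$. Borda's rule keeps the other agents in their common order and puts $a$ in one of positions $2,\dots,k+1$. Only his conflicts with agents $1,\dots,k$ count, and
$$J(\beta)\le\frac{k+1}{n}\Big(1+\frac{k-1}{k+2}\Big)<1 .$$

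Following the majority is thus very costly. The next example, which is informal, shows that averaging can fail too. Lemma 3 makes it precise.

**Example 2 (A Sheltered Position).** Take logit noise and three large groups of objects with choice weights $e^{\theta_s}$ equal to $n$, $\sqrt n$ and $1$. The groups are taken roughly in this order. A typical dictator in the last phase envies one in the first phase with constant probability. Between adjacent phases, the probability is only of order $1/\sqrt n$.

An agent ranked first by half of the objects and near the bottom by the rest is involved in about $n$ cases of justified envy if he picks in the first or last phase. In the middle phase he is involved in about $\sqrt n$. The planner should put him there, but she cannot find that phase without knowing the group sizes.

## 4 Results

**Main result.** The doubling constant determines whether sheltered positions can matter.

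**Theorem 1.** *Let the noise be log-concave with doubling constant $D$.*

*(a) If $D<\infty$, Borda's rule has $L_n\le72D^3$ for every $n$. For uniform noise, $L_n\le72$.*

*(b) Every rule has $\sup_nL_n\ge cD$, where $c>0$ is an absolute constant.*

*Hence a rule with bounded loss exists if and only if $D<\infty$, and Borda's rule is then such a rule.*

The proof uses three lemmas. Call $w$ *monotone* if, on pairs $t\le t'$, it is nonincreasing in $t$ and nondecreasing in $t'$.

**Lemma 1.** *For every log-concave $f$ and every $\theta$, the weights $w$ are monotone.*

The second lemma concerns rank aggregation alone.

**Lemma 2.** *Let $w\ge0$ be monotone with $w(t,t)=0$. Suppose that for all $t_0<\dots<t_j$ with $1\le j\le6$,*
$$w(t_0,t_j)\le\kappa\max_{1\le l\le j}w(t_{l-1},t_l).\tag{3}$$
*Then $J(\beta)\le12\kappa J(\rho)$ for every priority profile and every order $\rho$.*

*Proof.* Let $g:\{1,\dots,n\}\to\{1,\dots,n\}$ be nondecreasing with $g(t)\ge t$. Let $C_g(\rho)$ be the average over objects $s$ of the number of pairs with $t'>g(t)$ and $\rho(t')\succ_s\rho(t)$. With powers denoting iterates, I first show that
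$$C_{g^6}(\beta)\le12\,C_g(\rho).\tag{4}$$

Put $h(t)=\min\{u:g(u)\ge t\}$. Then $h$ is nondecreasing, $h(t)\le t$, and $h(t)\le u$ if and only if $t\le g(u)$. Define the real intervals
$$W_t=[h(t),g(t)]\ \subseteq\ W_t^{*}=[h^3(t),g^3(t)].$$
Write $C=C_g(\rho)$ and $\mathbb E_s$ for the average over objects. Let $x_i$ and $y_i$ be the positions of agent $i$ in $\rho$ and in $\beta$.

*Step 1: ranks are close to the windows of $\rho$.* Suppose $r_s(i)>g(x_i)$. Of the $r_s(i)-1$ agents who outrank $i$, at most $g(x_i)-1$ have positions at most $g(x_i)$ in $\rho$. So $i$ is the earlier member of at least $r_s(i)-g(x_i)$ counted pairs. Likewise, if $r_s(i)<h(x_i)$, then $i$ outranks at least $h(x_i)-r_s(i)$ agents with positions $u<h(x_i)$. These satisfy $g(u)<x_i$, so $i$ is the later member of that many counted pairs.

Let $\tilde r_s(i)$ be the point of $W_{x_i}$ nearest to $r_s(i)$. We have shown that
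$$\sum_i\mathbb E_s|r_s(i)-\tilde r_s(i)|\le2C.\tag{5}$$

*Step 2: sorting.* Let $\tilde b_i=\mathbb E_s\tilde r_s(i)\in W_{x_i}$, so that $\sum_i|b_i-\tilde b_i|\le2C$. Let $c_1\le\dots\le c_n$ be the $\tilde b_i$ in increasing order. The $t$ agents with $x_i\le t$ have $\tilde b_i\le g(t)$, and the $n-t+1$ agents with $x_i\ge t$ have $\tilde b_i\ge h(t)$. Hence $c_t\in W_t$.

Sorting two vectors cannot increase their $\ell_1$ distance, and $b_i$ is the $y_i$-th entry of the sorted vector $b$. Thus $\sum_i|b_i-c_{y_i}|\le2C$, and so
$$\sum_i|\tilde b_i-c_{y_i}|\le4C.\tag{6}$$

*Step 3: ranks are close to the enlarged windows of $\beta$.* I claim that
$$\mathbb E_s\operatorname{dist}\big(\tilde r_s(i),W^*_{y_i}\big)\le|\tilde b_i-c_{y_i}|.$$
If $W_{x_i}$ meets $W_{y_i}$, then $h(x_i)\le g(y_i)$ and $h(y_i)\le g(x_i)$. These give $h^2(y_i)\le x_i\le g^2(y_i)$, so $W_{x_i}\subseteq W^*_{y_i}$ and the left side is zero.

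Otherwise $W_{x_i}$ lies entirely on one side of $c_{y_i}$. Then $\tilde r_s(i)-c_{y_i}$ has the same sign for all $s$, so its mean absolute value is $|\tilde b_i-c_{y_i}|$. Since $c_{y_i}\in W^*_{y_i}$, the claim follows. Together with (5) and (6), it gives
$$\sum_i\mathbb E_s\operatorname{dist}\big(r_s(i),W^*_{y_i}\big)\le6C.\tag{7}$$

*Step 4: from displacements to inversions.* Fix $s$, and put
$$e_i^+=(r_s(i)-g^3(y_i))_+,\qquad e_i^-=(h^3(y_i)-r_s(i))_+ .$$
Suppose $y_j>g^6(y_i)$ and $j\succ_si$. Then $h^3(y_j)>g^3(y_i)$, so
$$0<r_s(i)-r_s(j)<e_i^++e_j^- .$$
Charge the pair to $i$ if $e_i^+\ge e_j^-$, and to $j$ otherwise. Ranks are distinct integers, so agent $i$ is charged at most $2e_i^+$ times as the earlier member and at most $2e_i^-$ times as the later one. Since $e_i^++e_i^-$ is the distance in (7), this proves (4).

*Step 5: integrating over weight levels.* For $\lambda>0$, let $g_\lambda(t)=\max\{t'\ge t:w(t,t')\le\lambda\}$. By monotonicity, $g_\lambda$ is nondecreasing, and for $t<t'$ we have $w(t,t')>\lambda$ exactly when $t'>g_\lambda(t)$. Thus $J(\rho)=\int_0^\infty C_{g_\lambda}(\rho)\,d\lambda$ for every order.

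If $t<t'\le g_\lambda^6(t)$, the points $\min\{g_\lambda^l(t),t'\}$ for $l=0,\dots,6$ form, after deleting repeats, a chain from $t$ to $t'$ whose links have weight at most $\lambda$. By (3), $w(t,t')\le\kappa\lambda$. Therefore
$$J(\beta)=\kappa\int_0^\infty C_{g_{\kappa\lambda}}(\beta)\,d\lambda\le\kappa\int_0^\infty C_{g_\lambda^6}(\beta)\,d\lambda\le12\kappa J(\rho).\qquad\square$$

The third lemma formalizes Example 2 for arbitrary log-concave noise. Let $z_n$ solve $\bar F(z_n)=1/(100n)$.

**Lemma 3.** *There are absolute constants $c,n_0>0$ with the following property. If $n\ge n_0$ is a multiple of 12 and $\Delta>0$ satisfies $\bar F(z_n-\Delta)\ge n^{-2/3}$, then every rule has*
$$L_n\ge c\,\frac{\bar F(z_n-2\Delta)}{\bar F(z_n-\Delta)}.$$

*Proof of Theorem 1.* (a) Shift the noise so that $\bar\xi=0$. Let $U_t$ be the utility the $t$-th dictator obtains, so that $U_t\le\theta_{s(t)}$. For $t<t'$, the noise of dictator $t'$ for the object $s(t)$ affects neither the picks nor the utilities obtained. Hence
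$$w(t,t')=\mathbb E\,T(\theta_{s(t)}-U_{t'}),$$
where $T$ is nondecreasing and vanishes on $(-\infty,0]$.

Given $t_0<\dots<t_j$ with $j\le6$, put $Z_l=\theta_{s(t_{l-1})}-U_{t_l}$. The inequalities $U_{t_l}\le\theta_{s(t_l)}$ give
$$\theta_{s(t_0)}-U_{t_j}\le Z_1+\dots+Z_j .$$
Three applications of the doubling inequality yield
$$T\Big(\sum_lZ_l\Big)\le T\Big(8\max_l(Z_l)_+\Big)\le D^3\sum_lT(Z_l).$$
Taking expectations proves (3) with $\kappa=6D^3$. For uniform noise $T$ is subadditive, so $\kappa=6$ suffices. Lemmas 1 and 2 complete the proof of (a).

(b) Let $n\to\infty$ through multiples of 12. If the noise is bounded above, then $z_n\to\bar\xi$. For any fixed $\Delta>0$, we have $\bar F(z_n-\Delta)\to T(\Delta)>0$, so Lemma 3 applies for large $n$ and gives $\liminf L_n\ge c\,T(2\Delta)/T(\Delta)$. Now take the supremum over $\Delta$.

If the noise is unbounded above, shift it to have median zero and take $\Delta=z_n/2\to\infty$. Log-concavity gives
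$$\bar F(z_n/2)\ge\sqrt{\bar F(0)\bar F(z_n)}=(200n)^{-1/2}.$$
So Lemma 3 applies for large $n$, and $L_n\ge c/(2\bar F(z_n/2))\to\infty$. $\square$

The proofs of Lemmas 1 and 3 and of the propositions below are in the Appendix.

**Kemeny's rule.** The rule that is exactly optimal for identical preferences is fragile, however well behaved the noise is.

**Proposition 1.** *For every log-concave $f$ and odd $n\ge5$, Kemeny's rule has $(n-2)/4\le L_n\le n$. The lower bound also holds for the plurality, instant-runoff, Coombs and Copeland rules, as defined by Hamdan (2026).*

**Logit and probit preferences.** The two most common discrete choice models have $D=\infty$. In both, the loss must grow polynomially.

**Proposition 2.** *As $n\to\infty$ through multiples of 12, every rule has $L_n=\Omega(\sqrt n)$ under Gumbel (logit) noise and $L_n\ge n^{1/3-o(1)}$ under normal (probit) noise. Under Gumbel noise, Borda's rule has $L_n\le168\,n^{6/7}$ for every $n$.*

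**Unrestricted correlation.** Consider now all preference distributions that are invariant under relabeling objects and under which agents' rankings are i.i.d. given some common state. Equations (1) and (2) still hold. Over this larger class, no rule improves on the bound from (2) by more than a constant factor.

**Proposition 3.** *If loss is measured over this class and $n$ is a multiple of 8, every rule has loss at least $n/72$, and Kemeny's rule has loss at most $n$.*

## 5 Discussion

Within the model, there is no constant-factor reason to look beyond Borda's rule: if any rule has bounded loss, it does. Whether the planner needs to learn the correlation of preferences depends only on the upper tail of idiosyncratic tastes.

**Relationship with Bayesian design.** Theorem 1(a) compares $\beta$ with every fixed order at every $\theta$. By linearity, the same bound holds against the optimal order under any prior on the quality vector. Borda's rule also makes no use of $f$.

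**Computational considerations.** Finding a Kemeny ranking is NP-hard (Bartholdi et al., 1989), whereas Borda's rule needs only averaging and sorting. Theorem 1(a) therefore also gives a polynomial-time constant-factor approximation for a planner who does know the distribution, provided $D<\infty$. This includes the independent preferences of Hamdan's Proposition 2, obtained from $\theta=0$ and uniform noise. I have not optimized the constants. For identical preferences, the factor five of Coppersmith et al. (2010) is better.

**Open questions.** The characterization in Theorem 1 is exact, but the rates are not. The best loss lies between constant multiples of $D$ and $D^3$, and its exponent under logit noise lies between $1/2$ and $6/7$. The theorem also assumes unit capacities and ex ante symmetric objects. I do not know how it changes with larger capacities, or when the planner knows which objects are likely to be popular.

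## 6 Appendix

**Proof of Lemma 1**

Condition on the assignment of qualities. Let $\psi(q,R)$ be the probability that a fresh agent prefers an additional object of quality $q$ to every object in $R$. Then
$$w(t,t')=\mathbb E\,\psi(\theta_{s(t)},S_{t'}).$$
The function $\psi$ rises when $R$ shrinks, so $w$ is nondecreasing in $t'$.

It remains to show that $w(t,t')\ge w(t+1,t')$ when $t'\ge t+2$. Condition on $S_t$ and $S_{t+2}$, and write $S_t\setminus S_{t+2}=\{p,q\}$ with $\theta_p\ge\theta_q$. Later picks do not depend on which of these two objects went first, and $\psi$ is nondecreasing in quality. So it suffices to show that the order $(p,q)$ is at least as likely as $(q,p)$.

Write $f_p(u)=f(u-\theta_p)$ and $F_p(u)=F(u-\theta_p)$, and similarly for $q$. Let $G$ be the distribution function of a fresh agent's highest utility in $S_{t+2}$. Given $S_t$, the two orders have probabilities
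$$\int f_pF_qG\cdot\int f_qG\qquad\text{and}\qquad\int f_qF_pG\cdot\int f_pG .$$
Since $F_q\ge F_p$, the first minus the second is at least
$$\iint_{u>u'}\big[f_p(u)f_q(u')-f_q(u)f_p(u')\big]\big[F_p(u)-F_p(u')\big]G(u)G(u')\,du\,du' .$$
The second bracket is nonnegative. So is the first, by log-concavity: the points $u-\theta_p$ and $u'-\theta_q$ lie between $u'-\theta_p$ and $u-\theta_q$ and have the same sum. $\square$

**Proof of Lemma 3**

Write $n=12k$ and $\eta=\bar F(z_n-\Delta)\ge n^{-2/3}$. All implied constants are absolute.

All objects rank the agents other than $a$ in one common order. Half of them rank $a$ first. The other half rank him just above the last $k$ agents.

Consider two quality vectors, indexed by $A\in\{2k,6k\}$. There are $A$ *high* objects of quality $2\Delta$ and $2k$ *medium* objects of quality $\Delta$. The rest are *low*, with quality 0.

*Step 1: better objects run out on time.* Let $H$ be either the set of high objects or the set of high and medium objects. Suppose that $j\ge1$ objects of $H$ remain. The next dictator picks from $H$ if one of them has noise above $z_n-\Delta$ and all objects outside $H$ have noise at most $z_n$. These events are independent, so this has probability at least
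$$p_j=0.99\,\big(1-(1-\eta)^j\big).$$
The time needed to exhaust $H$ is thus stochastically dominated by a sum of independent geometric variables with success probabilities $p_1,\dots,p_{|H|}$.

From $1/(1-e^{-x})\le1+1/x$ we get $1/p_j\le\frac{100}{99}(1+\frac1{j\eta})$. For large $n$, the sum has mean at most
$$|H|+n/99+O(\eta^{-1}\log n)\le|H|+k/2,$$
and variance $O(n+\eta^{-2})=O(n^{4/3})$. By Chebyshev's inequality, $H$ is exhausted within $|H|+k$ steps except with probability $O(n^{-2/3})$.

*Step 2: a sheltered position.* Let $M$ be the maximum of $k$ independent noise draws. An object whose quality exceeds that of each of $k$ other objects by at most $\Delta$ beats them all with probability at most $\omega=\mathbb E\bar F(M-\Delta)$.

By log-concavity, $\bar F(z-\Delta)/\bar F(z)$ is nondecreasing in $z$. Splitting according to whether $M\ge z_n$ gives
$$\omega\le\eta+100n\eta\,\mathbb E\bar F(M)=\eta+\frac{100n\eta}{k+1}=O(\eta).$$

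Put $a$ in position $p=A+k+1$ and the others in their common order. Only pairs involving $a$ contribute to (1).

- At step $p$, at least $k$ high or medium objects remain. So $w(t,p)\le\omega$ for $t<p$.
- By Step 1, $s(p)$ is high with probability $O(n^{-2/3})=O(\eta)$. At each step $t'\le n-k$, at least $k$ objects remain. So $w(p,t')\le O(\eta)+\omega$ for $p<t'\le n-k$.
- The last $k$ dictators never outrank $a$.

Hence $\min_\rho J(\rho)=O(n\eta)$.

*Step 3: distant positions are costly.* Let $t\le A-k$ and $t'>A+3k$. At step $t$, at least $k$ high objects remain, and each is picked with probability at least $1/n$. So $s(t)$ is high with probability at least $1/12$. By Step 1, only low objects remain at step $t'$, except with probability $O(n^{-2/3})$.

When both events occur, dictator $t'$ envies $t$ if his noise for $s(t)$ exceeds $z_n-2\Delta$ and his other noise draws are at most $z_n$. For large $n$, therefore,
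$$w(t,t')\ge\bar F(z_n-2\Delta)/24 .$$

Now take any order. If $a$ has position at most $A-k$, then at least $3k$ dictators come after position $A+3k$, and at least $2k$ of them outrank him at half of the objects. If $a$ has position beyond $A+3k$, he outranks each of the first $A-k\ge k$ dictators at half of the objects or more. So whenever the position of $a$ lies outside $(A-k,A+3k]$,
$$J\ge k\,\bar F(z_n-2\Delta)/48 .$$

The two values of $A$ give the disjoint intervals $(k,5k]$ and $(5k,9k]$. Any lottery misses one of them with probability at least $1/2$. Comparing with Step 2 for that value of $A$ proves the lemma. $\square$

**Proof of Proposition 1**

In Example 1, a strict majority of the objects share one ranking, which has $a$ on top. That ranking is the pairwise majority relation, so the Kemeny and Copeland rules return it. Plurality puts $a$ first. Under instant runoff, $a$ always holds a majority of first places and is never eliminated. Under Coombs' rule, the majority's last remaining agent is eliminated in every round. All five rules thus put $a$ first, and Example 1 gives the lower bound as $M\to\infty$.

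For the upper bound, let $K$ be objective (1) with all weights equal to one, and let $\rho^*$ minimize it. By (2), $J(\rho^*)\le K(\rho^*)\le K(\rho)\le nJ(\rho)$ for every $\rho$. $\square$

**Proof of Proposition 2**

For Gumbel noise, $\bar F(z)\asymp e^{-z}$ on $z\ge0$. Lemma 3 with $\Delta=z_n/2$ has $\bar F(z_n-\Delta)\asymp n^{-1/2}$ and gives $L_n=\Omega(\sqrt n)$.

For normal noise, $z_n^2\sim2\ln n$. With $\Delta=z_n/3$, we have $\bar F(z_n-\Delta)=n^{-4/9+o(1)}$ and $\bar F(z_n-2\Delta)=n^{-1/9+o(1)}$. Lemma 3 gives $L_n\ge n^{1/3-o(1)}$.

For Borda's rule under Gumbel noise, put $v_t=e^{\theta_{s(t)}}$ and $V_t=\sum_{s\in S_t}e^{\theta_s}$. Logit choice probabilities are proportional to $e^{\theta_s}$ (McFadden, 1974). Hence
$$w(t,t')=\mathbb E\,\frac{v_t}{v_t+V_{t'}},\qquad \mathbb E\Big[\frac{V_t}{v_t}\,\Big|\,\text{earlier picks}\Big]=|S_t|\le n .$$

Take $t_0<\dots<t_j$ with $j\le6$, and let $\omega$ be the largest of the weights $w(t_{l-1},t_l)$. By (2), $\omega\ge1/n$. Define
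$$X_l=\frac{v_{t_{l-1}}}{V_{t_l}},\qquad Y=\prod_{l=1}^{j-1}\frac{V_{t_l}}{v_{t_l}} .$$
Then $v_{t_0}/V_{t_j}=Y\prod_lX_l$ and $\mathbb E\min\{1,X_l\}\le2\omega$. Successive conditioning gives $\mathbb EY\le n^{j-1}$. Separating the event that some $X_l>1$ and applying Hölder's inequality,
$$w(t_0,t_j)\le12\omega+\mathbb E\Big[\Big(Y\prod_l\min\{1,X_l\}\Big)^{\frac1{j+1}}\Big]\le12\omega+\big(n^{j-1}(2\omega)^j\big)^{\frac1{j+1}} .$$
Since $\omega\ge1/n$, this is at most $(12+2n^{j/(j+1)})\,\omega\le14n^{6/7}\omega$. Lemmas 1 and 2 give the bound. $\square$

**Proof of Proposition 3**

The upper bound follows from (2) as in Proposition 1.

For the lower bound, write $n=4k$ with $k$ even. All objects rank the agents other than $a$ as $1,\dots,n-1$. Half insert $a$ just after agent $k$, and half just after agent $3k$. Call agents $k+1,\dots,3k$ *contested*. Both distributions below start from a uniformly random common ranking of the objects.

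*First distribution.* All agents follow the common ranking on its top $k$ objects, and rank the others below them independently and uniformly. Then $w(t,t')=1$ for $t\le k$, and $w(t,t')=1/(n-t'+2)$ for $k<t<t'$.

Inserting $a$ at position $k+1$ of the order $1,\dots,n-1$ costs at most $\frac12\cdot\frac{2k}{k+1}<1$. If instead $a$ is among the first $k$ dictators, at least $k$ contested agents follow him, so $J\ge k/2$.

*Second distribution.* Each agent independently draws one of the bottom $k/2$ objects of the common ranking, uniformly, and moves it to the top of his list. Call it his favorite.

Put $a$ first, followed by $1,\dots,n-1$. He takes one of the bottom $k/2$ objects. Through step $3k+1$, some object outside this bottom group remains. So each of agents $1,\dots,3k$ envies $a$ only if they have the same favorite, which has probability $2/k$. This order costs at most $(k+2k\cdot\frac12)\cdot\frac2k=4$.

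A dictator in a position $t>k$ finds his favorite available only if no predecessor shares it. This has probability at most $(1-2/k)^k\le e^{-2}$. If two dictators both find their favorites gone, the later one envies the earlier. So $w(t,t')\ge1-2e^{-2}>1/2$ for $k<t<t'$. At least $k$ contested agents come after position $k$ in any order. If $a$ does too, then $J\ge k/4$.

A rule that puts $a$ among the first $k$ dictators with probability $\pi$ therefore has loss at least
$$\max\{\pi k/2,\ (1-\pi)k/16\}\ge k/18=n/72.\qquad\square$$

## References

Abdulkadiroğlu, A. and T. Sönmez (2003). School choice: A mechanism design approach. *American Economic Review* 93.

Achab, M., A. Korba and S. Clémençon (2019). Dimensionality reduction and (bucket) ranking: A mass transportation approach. *Algorithmic Learning Theory*. arXiv:1810.06291.

Aveni, A., L. Crippa and G. Principi (2024). On the weighted top-difference distance: Axioms, aggregation, and approximation. arXiv:2403.15198.

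Bagnoli, M. and T. Bergstrom (2005). Log-concave probability and its applications. *Economic Theory* 26.

Bartholdi, J., C. Tovey and M. Trick (1989). Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare* 6.

Che, Y.-K. and O. Tercieux (2019). Efficiency and stability in large matching markets. *Journal of Political Economy* 127.

Che, Y.-K. and O. Tercieux (2026). Top trading cycles in large markets: The asymptotic irrelevance of priorities. arXiv:2607.10819.

Coppersmith, D., L. Fleischer and A. Rudra (2010). Ordering by weighted number of wins gives a good ranking for weighted tournaments. *ACM Transactions on Algorithms* 6.

Dhangwatnotai, P., T. Roughgarden and Q. Yan (2015). Revenue maximization with a single sample. *Games and Economic Behavior* 91.

Diaconis, P. and R. Graham (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B* 39.

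Fagin, R., R. Kumar, M. Mahdian, D. Sivakumar and E. Vee (2016). An algorithmic view of voting. *SIAM Journal on Discrete Mathematics* 30.

Farnoud, F., O. Milenkovic and B. Touri (2012). A novel distance-based approach to constrained rank aggregation. arXiv:1212.1471.

Hamdan, A. (2026). Making serial dictatorships fair. arXiv:2603.05660.

Kloks, T., D. Kratsch and H. Müller (1999). Approximating the bandwidth for asteroidal triple-free graphs. *Journal of Algorithms* 32.

Kumar, R. and S. Vassilvitskii (2010). Generalized distances between rankings. *Proceedings of WWW*.

Lee, S. (2017). Incentive compatibility of large centralized matching markets. *Review of Economic Studies* 84.

Mathieu, C. and S. Mauras (2020). How to aggregate top-lists: Approximation algorithms via scores and average ranks. *Proceedings of SODA*. arXiv:1811.01537.

McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*. Academic Press.
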